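# On the limits of tractability of the piecewise-linear approximation for choice network revenue management

Claude

*Autonomous unpublished manuscript*

## Abstract

Two standard upper bounds on the optimal revenue in choice network revenue management are the choice deterministic linear program ($CDLP$) and the tighter piecewise-linear approximation ($PL$). Kunnumkal and Talluri showed that $PL$ can be solved in time exponential in the number of products, and that its value is at least half that of $CDLP$. We determine how closely $PL$ can be approached in polynomial time.

Suppose every resource has at least $k$ units. For any network and any discrete-choice model, we show that the ratio of $PL$ to $CDLP$ is at least $\theta_k=1-e^{-k}k^k/k!$ under stationary demand, and at least the $k$-unit prophet constant $\gamma_k$ under time-varying demand. We then show that these are exact computational thresholds. Approximating $PL$ within any larger ratio is NP-hard, already for multinomial logit (MNL) segments with disjoint consideration sets whose size depends only on $k$ and the ratio, a case in which $CDLP$ is easy. It is NP-hard even to compute an upper bound on the optimal revenue, of whatever form, that recovers a fixed fraction of the gap between $CDLP$ and $PL$. Under the exponential time hypothesis, these tasks take nearly exponential time in the number of products. The same hardness holds for a single nested logit segment.

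The products in these instances use many resources, but the thresholds for $PL$ itself persist on parallel flights under a random-utility model. On the positive side, we give a fully polynomial approximation scheme for $PL$ with a fixed number of stationary MNL segments, on parallel flights and on hotel networks with bounded length of stay.

## 1 Introduction and literature review

An airline or a hotel sells a fixed stock of perishable resources over a booking horizon. Its products draw on overlapping sets of resources, and each customer chooses among the products on offer when she arrives. Choice network revenue management (RM) is the problem of deciding what to offer as time passes and stock is depleted. Talluri and van Ryzin [22] give the background.

The dynamic program for this problem is too large to solve, so research has concentrated on upper bounds, which supply bid prices and measure the loss of heuristics. The basic bound is the $CDLP$ of Gallego, Iyengar, Phillips and Dubey [7] and Liu and van Ryzin [15]. It is hard to solve when the consideration sets of customer segments overlap (Bront, Méndez-Díaz and Vulcano [4]), and easy when they are small and disjoint. Zhang and Adelman [24] tighten it with an affine approximation of the value function. Meissner and Strauss [18] tighten it further with the separable piecewise-linear approximation $PL$.

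With independent demands, $PL$ is solvable in polynomial time (Kunnumkal and Talluri [13], Vossen and Zhang [23]). Our starting point is the study of general choice models by Kunnumkal and Talluri [11]. They solve $PL$ with one Lagrange multiplier for each offer set, resource and period, so the effort grows as $2^{|\mathcal J|}$ in the number of products. They also prove that the $CDLP$ bound is at most twice the $PL$ bound. For many segments with small consideration sets they propose a tractable segment-based relaxation, which is weaker than $PL$ but close to it in their experiments. They end by asking whether the complexity can be reduced for MNL or nested logit. Later papers give a capacity-dependent gap for the affine bound [12] and further tractable bounds that improve on $CDLP$ [14].

The aim of this line of work is a bound that is about as tight as $PL$ and about as easy as $CDLP$. The published hardness results do not exclude one. The NP-hardness of the separation problem [14] says nothing about approximating the optimal value. Hardness of the dynamic program (for example Papadimitriou, Pollner, Saberi and Wajc [20]) need not pass to a relaxation, as the independent-demand case shows.

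In this paper we show that, unless P = NP, there is no such bound in the worst case, and we locate the limit exactly. Let every capacity be at least $k$.

- **The ratios.** For every network and choice model, $V^{PL}\ge\theta_kV^{CDLP}$ under stationary demand and $V^{PL}\ge\gamma_kV^{CDLP}$ in general (Theorem 1). The constants are the worst-case ratios of the optimal revenue to the fluid bound on a single leg with $k$ seats.
- **Their optimality.** Every gap on a single leg can be turned into a computational gap on a network (Theorem 2). Consequently it is NP-hard to tell whether the optimal revenue nearly equals $V^{CDLP}$ or whether even $V^{PL}$ is close to the lower limit above. This holds for MNL segments with disjoint consideration sets of bounded size, and for a single nested logit segment.

The second statement compares the optimal revenue in one case with $V^{PL}$ in the other. It therefore applies to every valid upper bound, whether Lagrangian, polyhedral or nonseparable. Under the exponential time hypothesis (ETH), which says that 3SAT cannot be solved in subexponential time, it also shows that the exponential effort in [11] is close to necessary for recovering any fixed fraction of the gap between the two bounds.

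These are worst-case results. The bounds on the consideration sets and on the number of resources per product depend on the accuracy and are very large, so there is no conflict with the experiments in [11].

The constants are known. When products use one resource and are substitutes, they arise as policy guarantees: see Ma, Simchi-Levi and Zhao [17] for $\theta_k$, and Jiang, Ma and Zhang [9], building on Alaei [1], for $\gamma_k$. On a general network no policy achieves them (Ma, MacRury and Zhang [16]), so Theorem 1 is a property of the relaxation. Our reduction uses the hypercube partition systems of Feige [6], which Barman, Fawzi and Fermé [3] use to obtain $\theta_k$ for a static covering problem. The principle of converting the gap of a relaxation into hardness is familiar from Raghavendra [21].

§2 gives the model. §3 proves the lower bounds on $V^{PL}$ and §4 proves the hardness theorem. §5 treats parallel flights and the single-segment MNL model, and gives the approximation scheme.

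## 2 Model and notation

There are $m$ resources indexed by $i$, a set $\mathcal J$ of products indexed by $j$, and periods $t=1,\dots,\tau$. Product $j$ has fare $f_j\ge0$ and uses one unit of each resource in $\mathcal I_j$. Resource $i$ starts with $r_i^1\ge1$ units. For an inventory vector $\boldsymbol r$, let $\mathcal Q(\boldsymbol r)$ be the set of products whose resources are all in stock. As in [11], running times may depend polynomially on $\tau$ and on the capacities.

### 2.1 Demand model

At most one product is sold in a period. If $S$ is offered in period $t$, product $j\in S$ is sold with probability $P_{j,t}(S)$, which includes the probability of an arrival. Demand is *stationary* if these probabilities do not depend on $t$. This is the model of [11]. We write

$$R_t(S)=\sum_{j\in S}P_{j,t}(S)f_j,\qquad \varrho_{i,t}(S)=\sum_{j\in S:\ i\in\mathcal I_j}P_{j,t}(S).$$

In a model with *segments*, a customer of segment $g$ arrives with probability $\alpha^g$ and responds only to the products in her consideration set. Under MNL she buys $j\in S$ with probability $\omega^g_j/(\omega^g_0+\sum_{l\in S}\omega^g_l)$, where $\omega_0^g>0$ and the weights vanish outside the consideration set.

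In the *nested logit* model the products are partitioned into nests $\nu$. If the offered products of nest $\nu$ have total weight $w_\nu$, that nest is chosen with probability $w_\nu^\mu/(1+\sum_{\nu'}w_{\nu'}^\mu)$, where $0<\mu\le1$. A product within the nest is then chosen in proportion to its weight.

### 2.2 The dynamic program and its two bounds

The optimal revenue is $V^{DP}=V_1(\boldsymbol r^1)$, where $V_{\tau+1}=0$ and

$$V_t(\boldsymbol r)=V_{t+1}(\boldsymbol r)+\max_{S\subset\mathcal Q(\boldsymbol r)}\sum_{j\in S}P_{j,t}(S)\Big[f_j+V_{t+1}\Big(\boldsymbol r-\sum_{i\in\mathcal I_j}\boldsymbol e^i\Big)-V_{t+1}(\boldsymbol r)\Big].$$

The deterministic bound is

$$V^{CDLP}=\max_{h\ge0}\Big\{\sum_{t,S}R_t(S)h_{S,t}\ :\ \sum_{t,S}\varrho_{i,t}(S)h_{S,t}\le r_i^1\ \ \forall i,\quad \sum_Sh_{S,t}=1\ \ \forall t\Big\}.$$

With disjoint consideration sets of size at most $K$, the offer decision separates by segment. Then $CDLP$ needs only $2^K$ variables for each segment and period.

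Write $\Delta v(x)=v(x)-v(x-1)$. The bound $V^{PL}$ is the minimum of $\sum_iv_{i,1}(r_i^1)$ subject to $v_{i,\tau+1}=0$ and

$$\sum_i\big[v_{i,t}(r_i)-v_{i,t+1}(r_i)\big]\ \ge\ R_t(S)-\sum_i\varrho_{i,t}(S)\,\Delta v_{i,t+1}(r_i)\qquad\forall t,\ \boldsymbol r,\ S\subset\mathcal Q(\boldsymbol r).\tag{1}$$

Terms with $r_i=0$ in the last sum are zero. We have $V^{DP}\le V^{PL}\le V^{CDLP}$ [18]. An algorithm *approximates $PL$ within ratio $\rho$* if it returns a number $V$ with $\rho V\le V^{PL}\le V$.

### 2.3 Single-leg problems

A *single-leg problem* has $k$ seats, $T$ periods and finitely many fare classes $c$, with fares $f_c\in[0,1]$. Class $c$ is requested in period $t$ with probability $p_{c,t}$, where $\sum_cp_{c,t}\le1$. All data are rational. The optimal revenue is $W=W_1(k)$, where $W_{T+1}=0$, $W_t(0)=0$ and

$$W_t(x)=W_{t+1}(x)+\sum_cp_{c,t}\big[f_c-\Delta W_{t+1}(x)\big]^+\qquad(x\ge1).\tag{2}$$

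The fluid bound is $Z=\max\{\sum_{c,t}f_cp^*_{c,t}:\ 0\le p^*_{c,t}\le p_{c,t},\ \sum_{c,t}p^*_{c,t}\le k\}$.

Take one fare equal to 1 and request probability $k/T$. As $T\to\infty$, the ratio $W/Z$ tends to

$$\theta_k=\frac1k\,\mathbb E\min\{\mathrm{Poisson}(k),k\}=1-\frac{e^{-k}k^k}{k!}.$$

For time-varying demand we use the following result.

**Fact 1** (Jiang, Ma and Zhang [9]). *For each $k$ there is a constant $\gamma_k$ with two properties.*

*(a) Suppose a leg with $k$ seats, if opened in period $t$, sells a seat with probability $p_t$ independently of the past, and $\sum_tp_t\le k$. Then some randomized rule opens the leg with probability exactly $\gamma_k$ in every period, and never opens it when it is sold out.*

*(b) The infimum of $W/Z$ over single-leg problems with $k$ seats is $\gamma_k$.*

| $k$ | 1 | 2 | 3 | 4 | 8 |
|---|---|---|---|---|---|
| $\theta_k$ | 0.632 | 0.729 | 0.776 | 0.805 | 0.860 |
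| $\gamma_k$ | 0.500 | 0.615 | 0.674 | 0.712 | 0.789 |

Table 1: The two constants.

We also need some monotonicity properties. Part (i) below is proved in [11] for stationary demand, and part (ii) is classical.

**Lemma 1.** *(i) $PL$ has an optimal solution in which every $v_{i,t}$ is nondecreasing and concave. (ii) In a single-leg problem, $\Delta W_t(x)\ge\Delta W_{t+1}(x)\ge0$ for $x\ge1$.*

*Proof.* Appendix. □

## 3 Piecewise-linear and single-leg bounds

Throughout this section, $k$ is a positive integer with $r_i^1\ge k$ for all $i$, and $a_i=r_i^1/k\ge1$.

For stationary demand, we collapse the network to one leg, each of whose $k$ seats stands for a $1/k$ share of every resource. For $p\in[0,1]$ let

$$\phi(p)=\max_{h\ge0}\Big\{\sum_SR(S)h_S\ :\ \sum_S\varrho_i(S)h_S\le p\,a_i\ \ \forall i,\quad\sum_Sh_S=1\Big\}.$$

While seats remain, the seller on this leg picks $p$ in each period, earns $\phi(p)$, and loses a seat with probability $p$. Let $V^{SL}$ be the optimal value over $\tau$ periods. It is given by a one-dimensional dynamic program.

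**Theorem 1.** *Consider any network with capacities at least $k$ and any discrete-choice model.*

*(i) If demand is stationary, then $V^{PL}\ge V^{SL}\ge\theta_kV^{CDLP}$.*

*(ii) In general, $V^{PL}\ge\gamma_kV^{CDLP}$.*

We first rescale all capacities to $k$. Take the solution $v$ of Lemma 1 and extend each $v_{i,t}$ to $[0,r_i^1]$ by linear interpolation. Put $u_{i,t}(x)=v_{i,t}(a_ix)$ for $x=0,\dots,k$, so that $V^{PL}=\sum_iu_{i,1}(k)$.

**Lemma 2.** *Let $\boldsymbol x\in\{0,\dots,k\}^m$. If $S=\emptyset$, or if all $x_i\ge1$, then*

$$\sum_i\big[u_{i,t}(x_i)-u_{i,t+1}(x_i)\big]\ \ge\ R_t(S)-\sum_i\frac{\varrho_{i,t}(S)}{a_i}\,\Delta u_{i,t+1}(x_i).\tag{3}$$

*Proof.* Round each $a_ix_i$ at random to an adjacent integer $r_i$, preserving its mean. If all $x_i\ge1$, then all $r_i\ge1$. So $S\subset\mathcal Q(\boldsymbol r)$ in both cases, and we may take expectations in (1).

The left side becomes the left side of (3), which settles the case $S=\emptyset$. If all $x_i\ge1$, then

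$$\mathbb E\,\Delta v_{i,t+1}(r_i)=v_{i,t+1}(a_ix_i)-v_{i,t+1}(a_ix_i-1)\le\frac{\Delta u_{i,t+1}(x_i)}{a_i},$$

by concavity and $a_i\ge1$. □

*Proof of Theorem 1.* (i) Let $U_t(x)=\sum_iu_{i,t}(x)$. Set all $x_i=x\ge1$ in (3), and average over a distribution $h$ that attains $\phi(p)$. Since $\Delta u_{i,t+1}\ge0$, we obtain

$$U_t(x)\ge\phi(p)+(1-p)U_{t+1}(x)+pU_{t+1}(x-1).$$

Taking $S=\emptyset$ gives $U_t(0)\ge U_{t+1}(0)$. Backward induction now yields $V^{PL}=U_1(k)\ge V^{SL}$.

If $k\ge\tau$, the choice $p=1$ earns $\tau\phi(1)=V^{CDLP}$. Otherwise let $p=k/\tau$. Averaging a solution of $CDLP$ over the periods shows that $V^{CDLP}=\tau\phi(p)$. Using this $p$ until the leg sells out earns

$$\frac{\phi(p)}{p}\,\mathbb E\min\{\mathrm{Bin}(\tau,p),k\}\ \ge\ \theta_kV^{CDLP},$$

because a binomial variable is dominated in the convex order by the Poisson variable with the same mean.

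(ii) Let $h$ be optimal for $CDLP$ and put $p_{i,t}=\sum_Sh_{S,t}\varrho_{i,t}(S)/a_i$. Then $\sum_tp_{i,t}\le k$. Run the rule of Fact 1(a) separately for each $i$. Let $X_{i,t}$ be its inventory and $O_{i,t}$ the indicator that it opens.

Fix $t$ and toss a single coin $O$ with $\Pr\{O=1\}=\gamma_k$. Draw each $x_i$ from the conditional law of $X_{i,t}$ given $O_{i,t}=O$. Then $(x_i,O)$ has the law of $(X_{i,t},O_{i,t})$ for every $i$. If $O=1$, all $x_i$ are positive, and we draw $S$ independently from $h_{\cdot,t}$. If $O=0$, we take $S=\emptyset$. The expectation of (3) reads

$$\sum_i\mathbb E\,u_{i,t}(X_{i,t})\ \ge\ \gamma_k\sum_Sh_{S,t}R_t(S)+\sum_i\mathbb E\,u_{i,t+1}(X_{i,t+1}).$$

Summing over $t$ completes the proof. □

Both arguments make all the resources run out together. No policy can arrange this, but a separable approximation sees only the marginal law of each inventory and cannot rule it out.

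## 4 Hardness of improving on CDLP

We now state the main result.

**Theorem 2.** *Fix a single-leg problem with $k$ seats, optimal revenue $W$ and fluid bound $Z$, and fix $0<\epsilon<(Z-W)/2$. Given a network with $m$ resources of capacity $k$ and with $m(Z-\epsilon)\le V^{CDLP}\le mZ$, it is NP-hard to distinguish between*

$$V^{DP}\ge m(Z-\epsilon)\qquad\text{and}\qquad V^{PL}\le m(W+\epsilon).$$

*This holds for MNL segments with disjoint consideration sets, and also for a single nested logit segment. In addition:*

- *The sizes of the consideration sets (or nests) and of the sets $\mathcal I_j$ are bounded in terms of the single-leg problem and $\epsilon$.*
- *Demand is stationary if the single-leg problem is stationary.*
- *Under ETH, the two cases cannot be distinguished in time $O(2^{|\mathcal J|^{1-\delta}})$ for any $\delta>0$.*

Let $\mathcal M(k,K)$ be the class of instances with all capacities equal to $k$ and with MNL segments whose consideration sets are disjoint and of size at most $K$. On this class $CDLP$ is solvable in polynomial time. By Theorem 1 it approximates $PL$ within ratio $\theta_k$ for stationary demand and $\gamma_k$ in general.

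**Corollary 1.** *Fix $k\ge1$. Each of the following tasks is NP-hard on $\mathcal M(k,K)$, for a constant $K$ that depends only on $k$ and on $\rho$ or $\kappa$.*

*(i) Approximating $PL$ within a fixed ratio $\rho>\theta_k$ under stationary demand.*

*(ii) Approximating $PL$ within a fixed ratio $\rho>\gamma_k$ under time-varying demand.*

*(iii) For fixed $\kappa\in(0,1]$ and stationary demand, computing any number $V$ with*

$$V^{DP}\le V\le V^{CDLP}-\kappa\,\big(V^{CDLP}-V^{PL}\big).$$

*The same holds for a single nested logit segment, and the ETH bound of Theorem 2 applies in all cases.*

*Proof.* For (i) and (ii), use §2.3 to choose a single-leg problem and an $\epsilon$ with $W+\epsilon<\rho(Z-\epsilon)$. The returned number is at least $m(Z-\epsilon)$ in the first case of Theorem 2, and at most $m(W+\epsilon)/\rho$ in the second.

For (iii), take a stationary single-leg problem with $W<Z$, and take $\epsilon<\kappa(Z-W)/2$. In the first case $V\ge m(Z-\epsilon)$. In the second, $V\le m[(1-\kappa)Z+\kappa(W+\epsilon)]<m(Z-\epsilon)$. □

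We describe the idea behind Theorem 2 in §4.1 and give the proof in §4.2.

### 4.1 An intuitive explanation

Take $m$ copies of the single leg, and let each customer be indifferent among a menu of large bundles of copies. If the firm can steer customers toward the copies with the most stock, it pools the demand fluctuations and earns nearly $mZ$. Suppose instead that, in every inventory state, no bundle on a typical menu is noticeably better stocked than the network as a whole. Then steering is useless, and the sum of the single-leg value functions nearly satisfies (1).

We build menus that encode a constraint satisfaction problem. A solution of that problem reveals a way to pool. If there is no approximate solution, the menus are of the second kind.

### 4.2 Proof of Theorem 2

A *label cover* instance is a bipartite graph between tests $e\in\mathcal E$ and variables $u\in\mathcal U$, with a map $\pi_{e,u}:\Sigma'\to\Sigma$ on each edge. A labeling gives each test a label $b_e\in\Sigma'$ and each variable a label $\sigma_u\in\Sigma$. It satisfies edge $(e,u)$ if $\pi_{e,u}(b_e)=\sigma_u$.

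**Fact 2** (Moshkovitz and Raz [19]). *For every fixed $\eta>0$, a 3SAT formula of size $n$ can be mapped in polynomial time to a label cover instance of size $n^{1+o(1)}$. The graph is regular on each side, its degrees are at most a fixed polynomial in $1/\eta$, and the label sets have size depending only on $\eta$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $\eta$ of the edges.*

**Parameters.** Fix a rational $\xi$ with $0<\xi\le\epsilon/(5(k+T))$. Let $D$ be the degree of the tests, and put

$$q=\big\lceil6\xi^{-2}\ln(D/\xi)\big\rceil.$$

For fixed $\xi$ we have $q=O(\log(1/\eta))$, so we can choose $\eta$ with $\eta q\le\xi^3$. Put $M=|\Sigma'|q^D$ and $s=Dq^{|\Sigma|-1}$. By adding unused labels to $\Sigma$, we may assume that $M\le\xi s$.

**Resources.** There is a resource $(u,z)$ of capacity $k$ for each $u\in\mathcal U$ and $z\in\{1,\dots,q\}^\Sigma$. Thus $m=|\mathcal U|q^{|\Sigma|}$, and

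$$\frac sm=\frac D{q|\mathcal U|}.\tag{4}$$

The resources with first coordinate $u$ form *block* $u$. Each label $\sigma$ partitions this block into $q$ *slices* $C(u,\sigma,d)=\{(u,z):z_\sigma=d\}$.

The *menu* $\mathcal B_e$ of test $e$ consists of the $M$ bundles

$$B=\bigcup_{u\sim e}C\big(u,\pi_{e,u}(b),d_u\big),\qquad b\in\Sigma',\quad(d_u)_{u\sim e}\in\{1,\dots,q\}^D.$$

Bundles are distinguished by their indices. Each contains $s$ resources.

**Products.** For each test $e$ and fare class $c$ there is a *group* $(e,c)$ of $M$ products, one for each $B\in\mathcal B_e$. The product uses the resources in $B$ and has fare $sf_c$. Different groups have different products.

**Demand.** Each period $t$ of the single-leg problem becomes a *stage* of $N$ periods. Here we take $N=m$, but the lemmas below hold for any $N\ge m$. In stage $t$ put

$$\alpha_{c,t}=\frac{m\,p_{c,t}}{sN|\mathcal E|}.$$

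The sum of these numbers over all groups is at most $1/s\le\xi$. We use only two properties of the demand in a period of stage $t$.

- **(D1)** Whatever is offered, a product of group $(e,c)$ is sold with total probability at most $\alpha_{c,t}$.
- **(D2)** If at most one product of each group is offered, an offered product of group $(e,c)$ is sold with probability between $\alpha_{c,t}/(1+\xi)^2$ and $\alpha_{c,t}/(1+\xi)$.

For the MNL version, make each group the consideration set of a segment with arrival probability $\alpha_{c,t}$, product weights 1 and no-purchase weight $\xi$. Both properties are immediate.

For the nested logit version, make each group a nest. Choose $\mu$ with $1/\mu$ an integer and $M^\mu\le1+\xi$, and give each product the weight $(\alpha_{c,t}/(1+\xi))^{1/\mu}$. Then $w_\nu^\mu\le\alpha_{c,t}$ always, and $w_\nu^\mu=\alpha_{c,t}/(1+\xi)$ when one product of the nest is offered. The denominator of the nest probabilities lies in $[1,1+\xi]$, so both properties hold.

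Below, $p^*$ is an optimal fluid solution of the single-leg problem.

**Lemma 3.** $(1-2\xi)mZ\le V^{CDLP}\le mZ$.

*Proof.* Given a solution of $CDLP$, let $\bar p_{c,t}$ be $s/m$ times its expected class-$c$ sales in stage $t$. By (D1), $\bar p_{c,t}\le p_{c,t}$. Adding the $m$ capacity constraints gives $\sum\bar p_{c,t}\le k$. The revenue is therefore $m\sum f_c\bar p_{c,t}\le mZ$.

Conversely, in each group offer one product with probability $p^*_{c,t}/p_{c,t}$, using a fixed $b$ and uniformly random $(d_u)$. By regularity and (4), such a bundle for a uniformly random test contains any given resource with probability $s/m$. By (D2), each resource has expected consumption at most $k$, and the revenue is at least $mZ/(1+\xi)^2$. □

**Lemma 4.** *If some labeling satisfies every edge, then a policy that offers at most one product of each group earns at least $(1-3\xi)mZ$.*

*Proof.* For test $e$, use only bundles with $b=b_e$. Every sale that touches block $u$ then consumes exactly one of the $q$ disjoint slices $C(u,\sigma_u,d)$. The resources in such a slice always have equal inventories. As long as block $u$ has been used fewer than $qk$ times, one of these slices is in stock. The $d_u$ can be chosen freely, so an available bundle exists for $e$ whenever this holds for all $D$ of its blocks.

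In each period, the policy tosses a coin for each group, with probability of heads $p^*_{c,t}/p_{c,t}$. On heads it offers one available bundle of this kind, if there is one.

By (D2), we can generate the sales as follows. At most one group is *called* in each period. Group $(e,c)$ is called with probability $\alpha_{c,t}/(1+\xi)$, independently of the past and of the coins. If the called group has a product on offer, it is sold with conditional probability at least $1/(1+\xi)$. Nothing else is sold.

A call to a group whose coin shows heads is a *request*. Requests in different periods are independent. By (4), the expected number of requests from tests adjacent to $u$ is

$$\frac{q}{1+\xi}\sum_{c,t}p^*_{c,t}\le\frac{qk}{1+\xi}.$$

By the Chernoff bound, this number reaches $qk$ with probability at most $\exp(-\xi^2q/6)\le\xi/D$. A request is independent of the earlier ones, so it finds an available bundle with probability at least $1-\xi$.

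The requests have total expected fare $mZ/(1+\xi)$. Hence the revenue is at least $mZ(1-\xi)/(1+\xi)^2\ge(1-3\xi)mZ$. □

For a vector $y$ indexed by the resources, let $y(B)$ be its average over a set $B$, and let $\bar y$ be its average over all resources.

**Lemma 5.** *If no labeling satisfies more than a fraction $\eta$ of the edges, then for every $y\in[0,1]^m$,*

$$\frac1{|\mathcal E|}\sum_e\max_{B\in\mathcal B_e}y(B)\le\bar y+2\xi.$$

*Proof.* Regard the restriction of $y$ to block $u$ as a function of a uniformly random $z$, with mean $\bar y_u$. The functions $\mathbb E[y\mid z_\sigma]-\bar y_u$, for $\sigma\in\Sigma$, are the projections of $y-\bar y_u$ onto mutually orthogonal subspaces. Their squared norms therefore sum to at most 1.

Let $L_u$ be the set of labels $\sigma$ for which some slice satisfies $y(C(u,\sigma,d))>\bar y_u+\xi$. Each such label contributes at least $\xi^2/q$ to that sum. Hence $|L_u|\le q/\xi^2$.

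Let $\beta_e$ be the maximum, over $b\in\Sigma'$, of the fraction of neighbors $u$ of $e$ with $\pi_{e,u}(b)\in L_u$. A bundle is a union of $D$ slices of equal size, so

$$\max_{B\in\mathcal B_e}y(B)\le\frac1D\sum_{u\sim e}\bar y_u+\xi+\beta_e.$$

By regularity, the first term has average $\bar y$ over the tests.

Now give each test a label that attains $\beta_e$. Give each variable a uniformly random label from $L_u$, or any label if $L_u$ is empty. The expected fraction of satisfied edges is at least $\xi^2/q$ times the average of $\beta_e$. That average is therefore at most $\eta q/\xi^2\le\xi$. □

**Lemma 6.** *Under the hypothesis of Lemma 5, $V^{PL}\le m(W+2\xi T)$.*

*Proof.* After $l$ periods of stage $t$, for $0\le l\le N$, give every resource the value function

$$\Big(1-\frac lN\Big)W_t+\frac lN\,W_{t+1}.\tag{5}$$

Fix a period of stage $t$, a state $\boldsymbol r$ and a set $S\subset\mathcal Q(\boldsymbol r)$. Define $y^c\in[0,1]^m$ by $y_i^c=[f_c-\Delta W_{t+1}(r_i)]^+$ if $r_i\ge1$, and $y^c_i=0$ otherwise. By (2), the left side of (1) equals

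$$\frac1N\sum_i\big[W_t(r_i)-W_{t+1}(r_i)\big]=\frac mN\sum_cp_{c,t}\,\bar y^c.\tag{6}$$

The right side of (1) is the expected *margin* of the sale, meaning its fare less the marginal values of its resources. By Lemma 1(ii), the marginal values of (5) are at least $\Delta W_{t+1}$. So an available class-$c$ product with bundle $B$ has margin at most $s\,y^c(B)$. By (D1) and Lemma 5, the right side of (1) is at most

$$\sum_{e,c}\alpha_{c,t}\,s\max_{B\in\mathcal B_e}y^c(B)\ \le\ \frac mN\sum_cp_{c,t}\,(\bar y^c+2\xi).\tag{7}$$

Thus (1) is violated by at most $2\xi m/N$. To each resource's function add $2\xi/N$ times the number of remaining periods. This leaves the marginal values unchanged and gives a feasible solution of value $m(W+2\xi T)$. □

Since $Z\le k$, Lemmas 3, 4 and 6 give the inequalities in Theorem 2. The group size $M$ and the bundle size $s$ are constants, and stationarity is preserved. The numbers of products, resources and periods are all linear in the size of the label cover instance. In particular $|\mathcal J|\le n^{1+o(1)}$, so an algorithm with running time $O(2^{|\mathcal J|^{1-\delta}})$ would solve 3SAT in time $2^{o(n)}$. This proves Theorem 2. □

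## 5 Specific networks and choice models

### 5.1 Parallel flights

The constraints (1) depend on demand only through expected revenue and expected consumption. They do not distinguish the sale of a bundle from a lottery over its resources. This lets us remove the long itineraries from the hardness of $PL$ itself, although the conclusion about $V^{DP}$ is lost. We use the geometric fare scales of Aouad, Farias, Levi and Segev [2].

**Proposition 1.** *Parts (i) and (ii) of Corollary 1 also hold for the following class. Every product uses one resource, and every capacity is $k$. The segments have disjoint consideration sets of bounded size, and each follows a random-utility model, given as a distribution over preference lists.*

*Proof.* Start from the MNL network of §4.2. Each resource shares a test with a bounded number of others. By greedy coloring, we can assign bounded positive integer *levels* $\lambda(i)$ that are distinct among the resources in the blocks of any one test. Replace resource $i$ by $n_i=s^{\lambda(i)}$ flights, each with $k$ seats.

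Segment $(e,c)$ now has a product $(B,\ell)$ for each $B\in\mathcal B_e$ and each flight $\ell$ of a resource $i\in B$. This product uses flight $\ell$ alone, has fare $f_c/n_i$, and has level $\lambda(i)$.

The segment has one customer type for each of its products. Type $(B,\ell)$ first ranks, in uniformly random order, the segment's products $(B',\ell')$ of higher level with $B'\ne B$. She then ranks her own product $(B,\ell)$, and then the no-purchase option. In each period of stage $t$, each type arrives with probability

$$\alpha'_{c,t}=\frac{\alpha_{c,t}}{(1+\xi)(1+2\xi)}.$$

A segment has a bounded number of types. We take $N$ to be a constant multiple of $m$ large enough that the arrival probabilities sum to at most 1.

*Suppose the formula is satisfiable.* Consider offering a segment exactly the products $(B,\cdot)$ of one bundle. The types $(B,\cdot)$ buy their own products, so the revenue is at least $\alpha'_{c,t}sf_c$.

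The other buyers of a flight of level $\lambda$ are types of lower level. There are at most $2Ms^{\lambda-1}\le2\xi s^\lambda$ of these, and their purchases are spread evenly over the $s^\lambda$ flights of the resource. Each flight of $B$ is therefore sold with probability at most $(1+2\xi)\alpha'_{c,t}=\alpha_{c,t}/(1+\xi)$. Compared with offering $B$ alone in the MNL network, consumption is no larger, and revenue is smaller by a factor of at most $1+2\xi$.

Let $v$ be a nondecreasing optimal solution of $PL$ for the flights, and let $\bar v_{i,t}$ be the sum of $v_{\ell,t}$ over the flights of $i$. Apply (1) at states in which all flights of a resource have the same inventory. It follows that $\bar v$ satisfies (1) in the MNL network, with $R_t$ divided by $1+2\xi$, for every offer of at most one product per group. Summing these inequalities along the policy of Lemma 4 and taking expectations gives

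$$V^{PL}\ge\frac{1-3\xi}{1+2\xi}\,mZ\ge m(Z-\epsilon),$$

where $m$ still denotes the number of resources before the replacement.

*Suppose the formula is unsatisfiable.* Give each flight of resource $i$ the function (5) divided by $n_i$. Define $y_i^c$ as in Lemma 6, averaged over the flights of $i$. The left side of (1) is again the right side of (6).

Consider a nonempty offer to segment $(e,c)$, and let $(B^*,\ell^*)$ be an offered product of highest level. A type can buy her own product only if its bundle is $B^*$ or its level is that of $\ell^*$. We bound the expected margins, summed over the types, in three parts.

- Own purchases with bundle $B^*$ contribute at most $s\,y^c(B^*)$.
- Own purchases at the level of $\ell^*$ involve a single resource $i$. There are at most $Mn_i$ such types, each paying at most $1/n_i$, so they contribute at most $M$.
- A type belonging to resource $i$ who buys another product pays at most $1/(sn_i)$. Over $M$ bundles of $s$ resources each, these purchases contribute at most $M$.

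The total is at most $s(\max_By^c(B)+2\xi)$. Since $\alpha'_{c,t}\le\alpha_{c,t}$, the right side of (1) is at most the right side of (7) with $4\xi$ in place of $2\xi$. Adding constants as before gives $V^{PL}\le m(W+4\xi T)\le m(W+\epsilon)$. The proof of parts (i) and (ii) of Corollary 1 now applies. □

### 5.2 MNL with a single segment

For a single MNL segment we obtain a weaker result, which needs time-varying weights and a stronger complexity assumption. In a bipartite graph with sides $U$ and $A$, let $\Gamma(S)\subset U$ be the set of neighbors of $S\subset A$.

**Fact 3** (Khot and Saket [10]). *Assume $\mathrm{NP}\not\subset\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$, and fix $\xi,\zeta>0$. No polynomial-time algorithm, given such a graph and $\beta>0$, distinguishes between the following cases:*

*(a) some $S^*\subset A$ with $|S^*|\ge\beta|A|$ has $|\Gamma(S^*)|\le\xi|U|$;*

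*(b) every $S\subset A$ with $|S|\ge\zeta\beta|A|$ has $|\Gamma(S)|\ge(1-\xi)|U|$.*

**Proposition 2.** *Make the assumption of Fact 3, and fix $k\ge1$ and $0<\epsilon<1/2$. Consider networks with capacities $k$, a single MNL segment whose weights change once, and $V^{CDLP}\le k+1$. No polynomial-time algorithm distinguishes $V^{DP}\ge k+1-\epsilon$ from $V^{PL}\le k+\epsilon$.*

*Proof.* Use Fact 3 with $\xi$ small and $\zeta=\xi^2$. The resources are the $m$ elements of $U$. One customer arrives in each of $km+1$ periods, and the no-purchase weight is 1.

Each resource has a local product with fare $1/m$, whose weight is $1/\xi$ in the first $km$ periods and zero in the last. Each $j\in A$ is a product that uses $\Gamma(\{j\})$ and has fare 1. Its weight is $1/(\xi\beta|A|)$ in the last period and zero before. The local products earn at most $k$ in $CDLP$ and the last period earns at most 1.

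In case (a), offer each local product alone for $k$ periods, or for $k-1$ periods if its resource is in $\Gamma(S^*)$. Offer $S^*$ in the last period. Every such offer sells with probability at least $1/(1+\xi)$, so $V^{DP}\ge(k+1-\xi)/(1+\xi)$.

In case (b), set $v_{i,t}(x)=(x+\xi)/m$ for $t\le\tau$. Before the last period, both sides of (1) are zero. In the last period, if at least $(1-\xi)m$ resources are in stock, the left side is at least 1. Otherwise fewer than $\xi^2\beta|A|$ products of $A$ are available, so the revenue is at most $\xi$, while the left side is at least $\xi$. Hence $v$ is feasible and $V^{PL}\le k+\xi$. □

Under the same assumption, it follows as in Corollary 1 that no polynomial-time upper bound recovers a fixed fraction of $V^{CDLP}-V^{PL}$ on this class. For $k=1$, the factor 2 of [11] is the exact threshold.

### 5.3 MNL with few segments on parallel flights and hotel networks

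Say that a network has *width* $L$ if its resources can be ordered so that those of each product lie among $L$ consecutive ones. Parallel flights have width 1. A hotel with one room type and stays of at most $L$ nights has width $L$. For such networks the enumeration of offer sets can be avoided, by the device of guessing denominators used in static assortment optimization (Désir, Goyal and Zhang [5]).

**Proposition 3.** *Fix $G$ and $L$. Consider networks of width $L$ with stationary demand from $G$ MNL segments, whose consideration sets may be large and may overlap. For $\epsilon\in(0,1]$, a feasible solution of $PL$ with value at most $(1+\epsilon)V^{PL}$ can be found in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Let $\delta=\epsilon/3$ and $\chi=(1+\delta)/(1-\delta)\le1+\epsilon$. For each segment $g$, form the grid $\omega_0^g(1+\delta)^l$, $l\ge0$, up to the first point that exceeds $2(\omega^g_0+\sum_j\omega^g_j)$.

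Let $H=(H^g)$ be a vector of grid points, and round each $\omega_j^g$ up to a multiple of $\delta H^g/|\mathcal J|$. Call $S$ *admissible* for $H$ if, for every $g$, the sum of $\omega^g_0$ and the rounded weights in $S$ is at most $H^g$.

Write $\psi_j=f_j-\sum_{i\in\mathcal I_j}\Delta v_{i,t+1}(r_i)$ for the margin of product $j$. Define a linear program with the objective and boundary condition of $PL$, the constraints $\Delta v\ge0$, and

$$\sum_i\big[v_{i,t}(r_i)-v_{i,t+1}(r_i)\big]\ge\sum_{j\in S}\sum_g\frac{\alpha^g\omega^g_j}{H^g}\,\psi_j\tag{8}$$

for all $t$, $\boldsymbol r$, $H$ and admissible $S\subset\mathcal Q(\boldsymbol r)$. Let $S^+=\{j\in S:\psi_j>0\}$.

The right side of (8) is at most the right side of (1) for $S^+$. So the solution of Lemma 1 is feasible, and the new program has value at most $V^{PL}$.

Conversely, let $v$ be feasible for the new program. For any $S\subset\mathcal Q(\boldsymbol r)$, the right side of (1) for the function $\chi v$ is at most

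$$\sum_{j\in S}P_j(S)\psi_j\le\sum_{j\in S^+}P_j(S^+)\psi_j.$$

Let $H^g$ be the first grid point that is at least $(\omega^g_0+\sum_{j\in S^+}\omega_j^g)/(1-\delta)$. Then $S^+$ is admissible, and $H^g$ is at most $\chi$ times the true denominator. The last sum is thus at most $\chi$ times the right side of (8) for $S^+$. Hence $\chi v$ is feasible for $PL$.

It remains to separate over (8). There are polynomially many pairs $(t,H)$. For each pair, scan the resources in order. At resource $i$, choose $r_i$, and then decide one at a time which of the products whose last resource is $i$ enter $S$. It suffices to remember the last $L$ inventories and the $G$ rounded weight totals, each of which takes at most $1+|\mathcal J|/\delta$ values. This dynamic program finds a most violated constraint in polynomial time, so the ellipsoid method [8] solves the linear program. □

## 6 Conclusions

On any network with capacities at least $k$, the piecewise-linear approximation improves on $CDLP$ by no more than the exact dynamic program can on a single leg with $k$ seats. When demand comes from many segments with disjoint consideration sets of bounded size, this ratio is also the limit of polynomial-time approximation, unless P = NP. With MNL segments or a single nested logit segment, no tractable upper bound can then guarantee even a fixed fraction of the improvement. Guarantees must come from further structure, such as the few segments and narrow networks of Proposition 3.

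Two cases remain open. We have not determined the threshold for a single stationary MNL segment on a general network. Nor have we determined it for many MNL segments when each product uses only one or two resources.

## Appendix

### Proof of Lemma 1

Consider a recursion with terminal value zero and

$$w_t(0)=w_{t+1}(0)+F_t^0,\qquad w_t(x)=w_{t+1}(x)+F_t\big(\Delta w_{t+1}(x)\big)\quad(x\ge1).\tag{9}$$

Assume that $F_t\ge F_t^0$, that $F_t$ is nonincreasing, and that $\psi+F_t(\psi)$ is nondecreasing in $\psi$.

Suppose that $\Delta w_{t+1}$ is nonnegative and nonincreasing in $x$. For $x\ge2$,

$$\Delta w_t(x)=\Delta w_{t+1}(x)+F_t\big(\Delta w_{t+1}(x)\big)-F_t\big(\Delta w_{t+1}(x-1)\big).$$

The two monotonicity assumptions give $\Delta w_{t+1}(x)\le\Delta w_t(x)\le\Delta w_{t+1}(x-1)$. The first of these inequalities also holds for $x=1$, because $F_t\ge F^0_t$. It follows that

$$0\le\Delta w_{t+1}(x)\le\Delta w_t(x)\qquad\text{and}\qquad\Delta w_t(x+1)\le\Delta w_{t+1}(x)\le\Delta w_t(x).$$

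By backward induction, every $w_t$ is nondecreasing and concave, and its marginal values do not increase with time.

For part (ii), take $F_t(\psi)=\sum_cp_{c,t}[f_c-\psi]^+$ and $F_t^0=0$.

For part (i), start from any optimal solution and fix a resource $l$. Put

$$\Lambda_t(S)=R_t(S)+\max\sum_{i\ne l}\big[v_{i,t+1}(r_i)-v_{i,t}(r_i)-\varrho_{i,t}(S)\Delta v_{i,t+1}(r_i)\big],$$

where the maximum is over inventories of the other resources that allow $S$. With the other functions held fixed, (1) becomes

$$v_{l,t}(x)\ge\Lambda_t(S)+\big(1-\varrho_{l,t}(S)\big)v_{l,t+1}(x)+\varrho_{l,t}(S)\,v_{l,t+1}(x-1).$$

This must hold for all $S$ when $x\ge1$, and for the sets that do not use $l$ when $x=0$.

The right side is monotone in $v_{l,t+1}$. So these inequalities have a pointwise smallest solution. It is given by (9), with $F_t(\psi)=\max_S\{\Lambda_t(S)-\varrho_{l,t}(S)\psi\}$ and with $F_t^0$ the maximum of $\Lambda_t(S)$ over the sets that do not use $l$. Since $0\le\varrho_{l,t}(S)\le1$, the assumptions on $F_t$ hold.

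Replacing $v_l$ by this smallest solution preserves feasibility and optimality, and makes $v_l$ nondecreasing and concave. Doing this for each resource in turn proves part (i). □
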